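# Guaranteed Top-$r$ Asymmetric Tensor Decomposition with an Optimal Number of Contractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal CP decomposition is the central step in spectral methods for latent variable models, and often only the $r$ largest of the $R$ components are wanted. Iterative methods access the tensor through contractions $\mathcal T(I,y,z)$. In the worst case, known methods need order $R$ or more contractions to identify even the largest component. We show that $O(\sqrt R+r)$ contractions determine the rank, all $R$ singular values and the top $r$ components of any (a)symmetric orthogonal tensor, exactly and almost surely. No spectral gap is assumed and $R$ is unknown. Under a relative gap $\gamma$ and a polynomially bounded ratio $\lambda_1/\lambda_r$, we prove that the optimal number of contractions is
$$\Theta\big(r+\gamma^{-2}\log(1+\gamma^2\sqrt R)\big).$$
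The lower bound holds for all randomized adaptive algorithms. A second algorithm keeps the $\sqrt R+r$ cost under arbitrary noise of operator norm $\gamma\lambda_r/\sqrt d$, with both bounds holding up to factors polynomial in $\lambda_1/\lambda_r$ and $\log(d/\gamma)$.

## 1 Introduction

The method of moments reduces the learning of topic models, mixtures and hidden Markov models to a CP decomposition [1]. After whitening, the moment tensor has the form
$$\mathcal T=\sum_{i=1}^R\lambda_i\,a_i\otimes b_i\otimes c_i\in\mathbb R^{d\times d\times d},$$
with orthonormal factors in each mode. One observes $\widehat{\mathcal T}=\mathcal T+\Phi$, where $\Phi$ is noise.

**Top-$r$ Recovery.** The tensor power method converges to whichever component its starting point favors, and this need not be the largest one. Wang and Lu [19] gave an initialization that selects the top $r$ components of a symmetric tensor. Huang, Li and You [10] replaced it by a slice-based initialization, which covers asymmetric tensors and succeeds almost surely without noise. Both works aim to avoid paying for all $R$ components, and both need spectral gaps.

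**Counting Contractions.** Iteration counts hide the cost of initialization, so we count contractions, the tensor analogue of matrix–vector products. For an empirical moment of $N$ samples, a contraction takes $O(Nd)$ time and the tensor is never formed. The initialization of [19] uses $O(\gamma^{-2}\log d)$ contractions, and that of [10] uses at least $d$. For small gaps, neither is cheaper than finding every component. This leaves open whether the top components can be found at a cost sublinear in $R$, and what a gap is worth. We answer both questions.

### 1.1 Summary of Contribution

**Contribution to Asymmetric Tensor Decomposition.** We give an algorithm that uses $O(\sqrt R+r)$ contractions in $O(\log R)$ parallel rounds, with no condition on the singular values (Theorem 5.3). To our knowledge it is the first gap-free guarantee sublinear in $R$. We improve the count when a gap is present (Theorem 6.1), and we give a noise-tolerant algorithm (Theorem 7.2).

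**Contribution to Symmetric Tensor Decomposition.** We prove a matching lower bound, which already holds for well-conditioned symmetric tensors (Theorem 6.2). When $d=R$, the sample count of [19] is optimal for $\gamma\ge R^{-1/4+c}$ and any fixed $c>0$. It is polynomially suboptimal for $\gamma\le R^{-1/4-c}$.

**Theorem 1.1 (Informal Contraction Complexity).** *Let $\lambda_{r+1}\le(1-\gamma)\lambda_r$ and $\lambda_1/\lambda_r\le R^{O(1)}$. The number of contractions needed to recover each of the top $r$ components with probability $2/3$ is $\Theta(r+Q)$, where*
$$Q=Q(R,\gamma):=\gamma^{-2}\log(1+\gamma^2\sqrt R).$$
*Without a gap it is $\Theta(r+\sqrt R)$.*

| Method | Asymmetric | Gap needed | Contractions | Noise allowed |
|---|---|---|---|---|
| Rank-1 power [1, 20] | no | no | at least $R$ | $1/\sqrt d$ |
| Orthogonalized ALS [15] | no | no | $\tilde O(R^2)$ | – |
| Simultaneous power [19] | no | yes | $\tilde O(\gamma^{-2}+r/\gamma)$ | $1/\sqrt{dR}$ |
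| s-ASI [10] | yes | yes | at least $d$ | $1/\sqrt d$ |
| Theorem 5.3 | yes | no | $O(\sqrt R+r)$ | – |
| Theorem 6.1 | yes | yes | $O(Q+r)$ | – |
| Theorem 7.2 | yes | no$^*$ | $\tilde O(\sqrt R+r)$ | $1/\sqrt d$ |
| Any algorithm (Theorem 6.2) | | | $\Omega(Q+r)$ | |

**Table 1:** Proved guarantees for top-$r$ recovery. Dependence on accuracy and on ratios of singular values is hidden. The noise column also hides gaps and logarithms. $^*$Singular values within a factor $1-\gamma$ of each other may be exchanged.

## 2 Related Work

**Rank-1 and rank-$r$ methods.** Power iteration with restarts and deflation is analyzed in [1, 20], and orthogonalized ALS in [15]. The closest works are [19] and [10], from which we take the problem. Our initialization in Section 6 adapts the random averaging of [19] and the squared slices of [10].

**Matrix-based methods.** Simultaneous diagonalization [12] needs no gap in the $\lambda_i$, but it fully decomposes slices of rank $R$.

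**Matrix query complexity.** The top $r$ eigenvectors of a matrix require $\Omega(r\log d/\sqrt\gamma)$ matrix–vector products when $d$ is large [18]. The top one requires $\Omega(d)$ products at gaps of order $d^{-2}$ [4]. See [21] for recent bounds on low-rank approximation. By Theorem 1.1, orthogonal tensors have a worse dependence on moderate gaps than matrices do, but a quadratically smaller worst case.

**Algebraic methods.** The correspondence between orthogonal tensors and associative algebras is developed in [3]. We apply to this algebra the baby-step giant-step methods for polynomial evaluation [13, 5] and power projection [16]. Computing Ritz data from moments is classical [9]. Section 7 borrows the idea of isolating coordinates by hashing [6].

**Lower bound methods.** Rotation invariance is used to restrict matrix algorithms in [4, 7]. Our simulation lemma is a nonlinear version of this idea, and it resembles the generic group argument of [17]. Lower bounds for adaptive linear measurements under Gaussian noise appear in [2, 14]. A gap assumption forces a prior with bounded support, for which we prove a separate lemma.

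## 3 Tensor & Krylov Subspace Preliminaries

**Contraction.** A contraction is one of the vectors $\mathcal T(I,y,z)$, $\mathcal T(x,I,z)$ or $\mathcal T(x,y,I)$. Applying a slice such as $\mathcal T(I,I,z)$, or its transpose, to a vector is one contraction.

**Tensor operator norm.** $\|\mathcal T\|_{\rm op}$ is the maximum of $|\mathcal T(x,y,z)|$ over unit vectors.

**Ritz pairs.** Let $H$ be symmetric and let $\Pi$ project onto a subspace $V$. The Ritz values $\theta_1\ge\theta_2\ge\cdots$ and the unit Ritz vectors are the eigenpairs of $\Pi H\Pi$ on $V$. By interlacing, $\theta_j$ is at most the $j$-th largest eigenvalue of $H$.

Gaussian vectors are standard and independent. Products and powers of vectors are entrywise. Recovery is up to sign flips. The letters $c,C$ denote absolute constants, and $0<\epsilon\le 1/10$. For $0<\gamma\le1/2$, concavity gives
$$\log(1+\sqrt R)\le Q\le\sqrt R .$$

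## 4 Asymmetric Tensor Contraction Model

Let $A,B,C$ be the factor matrices, with orthonormal columns. Let $\lambda_1\ge\dots\ge\lambda_R>0$ and $\lambda_{R+1}=0$. Ties are allowed. An algorithm chooses contractions adaptively and may use randomness. It works in exact real arithmetic, including symmetric eigendecompositions.

For a mode-1 vector $x$, write $x_i=\langle a_i,x\rangle$. Its **profile** is $\bar x=(\lambda_ix_i)_{i\le R}$. The other modes are treated in the same way.

**Fact 1.** *The profile of a contraction is the product of the profiles of its two arguments. If $x\in\operatorname{span}A$, then $\langle x,x'\rangle=\sum_i\lambda_i^{-2}\bar x_i\bar x'_i$.*

Both statements follow from the formula for $\mathcal T$.

### 4.1 Difficulty of Top-$r$ Recovery

The multiplication of profiles does not involve the $\lambda_i$, so iterating it gives no preference to large components. The singular values enter in only two ways. A fresh Gaussian vector gives each component one sample of variance $\lambda_i^2$. An inner product gives one linear measurement of $(\lambda_i^{-2})_i$.

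Thus $q$ contractions provide about $q$ samples per component and about $q^2$ measurements in total. The samples narrow the search to about $Re^{-c\gamma^2q}$ candidates, and the measurements can examine $q^2$ of them. Equating these numbers gives $q\asymp Q$. The rest of the paper proves both directions of this count.

## 5 Simultaneous Asymmetric Decomposition without a Gap

### 5.1 Implicit Krylov Subspaces

Fix Gaussian vectors $x,y,z$. A mode-1 vector $w$ is a **handle** for $h\in\mathbb R^R$ if $h=\bar w\bar y\bar z$. Put $H^A=A\operatorname{Diag}(h)A^\top$, and define $H^B,H^C$ similarly.

**Lemma 5.1 (Multiplication).** *Given a handle for $h$, each of $H^A,H^B,H^C$ can be applied to a vector with three contractions. Handles for $h$ and $h'$ give a handle for $hh'$ with three contractions, and a handle for any linear combination with none.*

The operator $H$ can therefore be squared at constant cost. This is the step that has no counterpart for matrices.

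**Lemma 5.2 (Baby Steps and Giant Steps).** *Given a handle for $h$ and integers $K,m\ge1$, each of the following takes $O(\sqrt m+\log K)$ contractions.*

*(a) Computing, for all $k\in\{K,2K,3K\}+\{0,\dots,3m\}$, the moments*
$$\langle x,(H^A)^kx\rangle,\quad\langle y,(H^B)^ky\rangle,\quad\langle z,(H^C)^kz\rangle,\quad\langle x,(H^A)^k\mathcal T(I,y,z)\rangle .$$

*(b) Computing a handle for $h^Kp(h)$, for a given polynomial $p$ of degree less than $m$.*

Let $V^A=\{(H^A)^Kp(H^A)x:\deg p<m\}$. Define $V^B$ and $V^C$ from $y$ and $z$ in the same way. Algorithm 1 works in these spaces without forming bases for them.

> **Algorithm 1: Implicit Subspace Iteration**
>
> **Input:** $x,y,z$, a handle for $h$, integers $K,m,r$, and an optional threshold $\tau$.
>
> 1. Compute the moments in Lemma 5.2(a).
> 2. From them, compute the Ritz values $\theta_j$ of $H^A$ on $V^A$. Also compute polynomials $P_j^A(t)=t^Kp_j(t)$, with $\deg p_j<m$, such that the Ritz vectors are $v_j^A=P_j^A(H^A)x$. Do the same in modes $B$ and $C$.
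> 3. From the moments, compute the scores $\omega_j=|\mathcal T(v_j^A,v_j^B,v_j^C)|$ and the polynomials $E_j=\langle x,v_j^A\rangle P_j^A$.
> 4. If $\tau$ is given, discard indices with $\theta_j<\tau\theta_1$. Select the $r$ remaining indices $j_1,\dots,j_r$ of largest score, or all of them if fewer remain.
> 5. Compute a handle for $f=\sum_k k\,E_{j_k}(h)$, and then handles for $f^2,\dots,f^r$.
> 6. Let $\ell_k$ be the polynomial of degree $r$ with $\ell_k(l)=\delta_{kl}$ for $l=0,\dots,r$. For each selected $k$, apply the three operators of $\ell_k(f)$ to $x,y,z$, normalize, and output the triple.

### 5.2 Almost Sure Recovery

**Theorem 5.3 (Noiseless Gap-Free Recovery).** *Take $x$ as the handle and $K=1$. Try $m=4,16,64,\dots$ until $\dim V^A<m$. Then, for every orthogonal tensor and every $r\le R$, Algorithm 1 almost surely finds $R$, all of $\lambda_1,\dots,\lambda_R$, and $r$ components with the largest singular values, exactly. It uses $O(\sqrt R+r)$ contractions in $O(\log 2R)$ rounds.*

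The proofs for this section are in Appendix A.

## 6 Sampled-Slice Initialization

To use a gap, we construct $h$ with $h_i\approx\lambda_i^2$. A handle carries the random factor $\bar y\bar z$, which would scramble the order of the components. We first remove this factor by a Newton–Schulz iteration.

> **Algorithm 2: Sampled-Slice Initialization**
>
> **Input:** $y,z$ and integers $J,p$.
>
> 1. The vector $\mathcal T(I,y,z)$ is a handle for $u=(\bar y\bar z)^2$. For a Gaussian $g$, set $e=u/(100\|A\operatorname{Diag}(u)A^\top g\|)$.
> 2. Repeat $e\leftarrow2e-e^2$ for $J$ steps. Let $w$ be the resulting handle.
> 3. For Gaussian $z_1,\dots,z_p$, put $M_t=\mathcal T(I,I,z_t)$. Output the handle $\frac1p\sum_tM_tM_t^\top w$.

### 6.1 Performance for Asymmetric Tensors

**Theorem 6.1 (Recovery under a Gap).** *Suppose $R$, $\gamma\in(0,1/2]$ and $\kappa\ge\lambda_1/\lambda_r$ are given, and $\lambda_{r+1}\le(1-\gamma)\lambda_r$. With*
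$$O\big(r+Q+\log\kappa+\log\log(1/\epsilon)\big)$$
*contractions, one can output at most $r$ triples with the following property. For each $i\le r$, with probability at least $2/3$, one of the triples is $\epsilon$-close to $(a_i,b_i,c_i)$. With $O(\gamma^{-2}\log r)$ further contractions, this holds for all $i\le r$ at once.*

The proof is in Appendix B.

### 6.2 Optimality for Symmetric Tensors

**Theorem 6.2 (Lower Bound).** *There are absolute constants $c,R_0>0$ such that the following holds for $d\ge R\ge R_0$, $1\le r\le R$ and $\gamma\in(0,1/2]$. Consider the symmetric orthogonal tensors of rank $R$ with*
$$\lambda_1=\dots=\lambda_r=1,\qquad \lambda_{r+1}\le1-\gamma,\qquad\lambda_R\ge1/3 .$$
*Suppose an algorithm makes at most $q$ contractions and outputs $r$ unit vectors. Suppose that for each such tensor and each $i\le r$, with probability at least $2/3$, some output $v$ has $|\langle v,a_i\rangle|\ge0.9$. Then $q\ge c(r+Q)$.*

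*Distinguishing $\|\mathcal T\|_{\rm op}=1$ from $\|\mathcal T\|_{\rm op}\le1-\gamma$ with probability $2/3$, for symmetric orthogonal tensors of rank $R$, also requires $cQ$ contractions.*

The proof is in Appendix C. Theorems 5.3, 6.1 and 6.2 give Theorem 1.1, since $Q\asymp\sqrt R$ at $\gamma=R^{-1/4}$.

**Remark 6.3.** The symmetric initialization of [10] is built on the trace vector $\sum_i\lambda_ia_i$. Starting from this vector, $O(\log R)$ power steps find $a_1$ at gap $R^{-1/4}$. Hence every way of computing the trace vector takes $\Omega(\sqrt R)$ contractions.

## 7 Robustness of the Square-Root Bound

Algorithm 1 solves Hankel eigenproblems, and we do not claim that it is stable. Under noise we use hashing instead. We hash the components into about $R$ cells and label each cell by a pair of half-labels. All cells can then be inspected through inner products between two lists of about $\sqrt R$ vectors.

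**Definition 7.1 (Bounded Noise Condition).** Scale so that $\lambda_1\le1$. Suppose we are given $\kappa\ge1/\lambda_r$, a resolution $\gamma\in(0,1/2]$ and an upper bound $R\le d$ on the rank. For absolute constants $C_0,C_1$, put
$$L=\lceil C_0\kappa\log(d/\gamma)\rceil,\qquad \eta=\gamma L^{-C_1}.$$
The noise is *bounded* if $\|\Phi\|_{\rm op}\le\eta/\sqrt d$.

**Hash matrices.** For Gaussian $x,y,z$, set
$$Z=\frac{\widehat{\mathcal T}(I,I,z)}{2L},\qquad X=\frac{\widehat{\mathcal T}(x,I,I)}{2L},\qquad Y=\frac{\widehat{\mathcal T}(I,y,I)^\top}{2L}.$$
Let $\widehat H^A,\widehat H^B,\widehat H^C$ be the symmetric parts of $ZXY$, $XYZ$ and $YZX$. Take $n$ independent copies, indexed by $t$, where $n$ is the least even integer with $2^n\ge100R$.

**Filter.** Let $\theta=L^{-13}$ and $D=8L^{27}$, and define
$$F(s)=\Pr\big[\operatorname{Bin}(D,\tfrac{1+s}2)\ge D(2+3\theta)/4\big].$$
This is a polynomial of degree at most $D$ that maps $[-1,1]$ into $[0,1]$. By Hoeffding's inequality, $F\le e^{-L}$ on $[-1,\theta]$ and $F\ge1-e^{-L}$ on $[2\theta,1]$. Put $F^A=F^2$ and $F^B=F^C=F$.

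**Cells.** For $\sigma\in\{\pm1\}^n$ and a mode $M$, the cell operator is
$$\widehat W^M_\sigma=F^M(\sigma_1\widehat H_1^M)\cdots F^M(\sigma_n\widehat H_n^M).$$

> **Algorithm 3: Hashed Slice Decomposition**
>
> Repeat steps 1–3 independently $L$ times, with new hash matrices. Each statistic is evaluated on $L$ independent sets of fresh Gaussian probes, shared by all cells.
>
> 1. Accept a cell if, in every mode,
> $$\max|g^\top\widehat Wg'|\ge\tfrac14\quad\text{and}\quad\max\big|\det(g_j^\top\widehat Wg'_l)_{j,l\le2}\big|\le L^{C_2}\eta .$$
> 2. For each accepted cell, evaluate
> $$\alpha=\widehat{\mathcal T}(I,y,z)^\top\widehat W^A\,\widehat{\mathcal T}(I,y',z'),\qquad\beta=(y^\top\widehat W^By')(z^\top\widehat W^Cz').$$
> Its score is $\alpha/\beta$ at the probe with largest $|\beta|$.
> 3. Keep up to $r$ accepted cells of largest score. For each, in each mode, normalize the longest of the vectors $\widehat Wg$.
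> 4. Pool the triples from all repetitions. Merge those whose first vectors have absolute inner product above $1/2$, keeping the highest score. Keep the $r$ best triples.
> 5. Refine each by $O(\log\log(1/\epsilon))$ steps of rank-1 alternating power iteration.

**Theorem 7.2 (Robust Recovery Guarantee).** *There are absolute constants $C_0,C_1,C_2$ such that the following holds for every bounded noise tensor. Algorithm 3 uses*
$$L^{O(1)}(\sqrt R+r)+O(r\log\log(1/\epsilon))$$
*contractions of $\widehat{\mathcal T}$. With probability at least $1-1/d$, there are distinct indices $i_1,\dots,i_r$ such that $\lambda_{i_k}>(1-\gamma)\lambda_k$ and the $k$-th output is within $\epsilon+O(\|\Phi\|_{\rm op}/\lambda_{i_k})$ of component $i_k$. In particular, if $\lambda_{r+1}\le(1-\gamma)\lambda_r$, these are the top $r$ components.*

The proof is in Appendix D.

**Remark 7.3.** The noise has no assumed structure. Its permitted size matches the term $(\lambda_r-\lambda_{r+1})/\sqrt d$ in the bound of [10], up to powers of $L$. These powers are large and we have not optimized them, so the result is asymptotic.

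## 8 Conclusion

The top components of an orthogonal tensor can be found without computing the other components and without a spectral gap. The worst-case cost is $\Theta(\sqrt R+r)$ contractions, and a gap lowers the order of this cost only when it exceeds $R^{-1/4}$. Our results concern third-order tensors accessed through contractions, and they do not count the cost of whitening. Whether a similar saving is possible for non-orthogonal factors remains open.

## References

[1] A. Anandkumar, R. Ge, D. Hsu, S. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. *JMLR*, 2014.

[2] E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.

[3] A. Boralevi, J. Draisma, E. Horobeţ, E. Robeva. Orthogonal and unitary tensor decomposition from an algebraic perspective. *Israel J. Math.*, 2017.

[4] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

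[5] R. Brent, H. T. Kung. Fast algorithms for manipulating formal power series. *J. ACM*, 1978.

[6] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

[7] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.

[8] C. Davis, W. Kahan. The rotation of eigenvectors by a perturbation III. *SIAM J. Numer. Anal.*, 1970.

[9] G. Golub, J. Welsch. Calculation of Gauss quadrature rules. *Math. Comp.*, 1969.

[10] F. Huang, J. Li, X. You. Guaranteed simultaneous asymmetric tensor decomposition via orthogonalized alternating least squares. arXiv:1805.10348.

[11] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[12] S. Leurgans, R. Ross, R. Abel. A decomposition for three-way arrays. *SIAM J. Matrix Anal. Appl.*, 1993.

[13] M. Paterson, L. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM J. Comput.*, 1973.

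[14] E. Price, D. Woodruff. Lower bounds for adaptive sparse recovery. *SODA*, 2013.

[15] V. Sharan, G. Valiant. Orthogonalized ALS: a theoretically principled tensor decomposition algorithm for practical use. *ICML*, 2017.

[16] V. Shoup. Fast construction of irreducible polynomials over finite fields. *J. Symbolic Comput.*, 1994.

[17] V. Shoup. Lower bounds for discrete logarithms and related problems. *EUROCRYPT*, 1997.

[18] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[19] P.-A. Wang, C.-J. Lu. Tensor decomposition via simultaneous power iteration. *ICML*, 2017.

[20] Y. Wang, A. Anandkumar. Online and differentially-private tensor decomposition. *NIPS*, 2016.

[21] H. Zhang et al. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840.

---

# Appendix

## A Noiseless Gap-Free Result

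### A.1 Proof of Lemma 5.1

Let $w$ be the handle. By Fact 1,
$$H^Av=\mathcal T\big(I,\mathcal T(w,I,\mathcal T(v,y,I)),z\big),$$
$$H^Bv=\mathcal T\big(\mathcal T(I,y,\mathcal T(w,v,I)),I,z\big),$$
$$H^Cv=\mathcal T\big(\mathcal T(I,\mathcal T(w,I,v),z),y,I\big).$$
Indeed, each right side lies in the correct factor span and has profile $h\bar v$. If $w'$ is a handle for $h'$, then $H^Aw'$ is a handle for $hh'$. Finally, $h$ is linear in $w$. ∎

### A.2 Proof of Lemma 5.2

Let $b=2\lceil\sqrt m\rceil$, so that $b^2>3m$. Form handles for $h^s$ and $h^{tb}$ with $1\le s,t\le b$. Form handles for $h^K,h^{2K},h^{3K}$ by repeated squaring. This takes $O(b+\log K)$ multiplications.

For (a), symmetry of $H$ gives
$$\langle v,H^{jK+s+tb}v'\rangle=\langle H^sv,\;H^{jK+tb}v'\rangle,\qquad0\le s,t<b,\quad j\le3 .$$
Only $O(b)$ vectors occur on the right, and each costs $O(1)$ contractions.

For (b), write
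$$h^Kp(h)=\sum_{t<b}h^{tb}\Big(\sum_{s<b}p_{s+tb}\,h^{K+s}\Big).$$
The handles for $h^{K+s}$ take $O(b)$ multiplications, the inner sums are free, and the outer sum takes $O(b)$ more. ∎

### A.3 Cost of Algorithm 1

Consider the spanning vectors $(H^A)^{K+k}x$, $k<m$. Their Gram matrix and the matrix of the quadratic form of $H^A$ consist of moments of orders $2K,\dots,2K+2m-1$. These moments determine $\dim V^A$ and everything in step 2. For step 3, $\langle x,v_j^A\rangle$ is a combination of available moments, and so is
$$\mathcal T(v_j^A,v_j^B,v_j^C)=\big\langle x,(P_j^AP_j^BP_j^C)(H^A)\,\mathcal T(I,y,z)\big\rangle .$$
Step 5 uses Lemma 5.2(b) once, followed by $r-1$ multiplications. Since $\ell_k(0)=0$, each $\ell_k(f)$ is a linear combination of $f,\dots,f^r$. The total is therefore
$$O(\sqrt m+\log K+r)\quad\text{contractions.}\tag{1}$$

### A.4 Proof of Theorem 5.3

Almost surely, the numbers $h_i=\lambda_i^3x_iy_iz_i$ are distinct and nonzero. By the Vandermonde determinant, $\dim V^A=\min(m,R)$. The search therefore stops with $R<m\le4R$ and reveals $R$.

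At that point the three Krylov spaces are the factor spans. The $j$-th Ritz triple is $(\pm a_i,\pm b_i,\pm c_i)$, where $h_i$ is the $j$-th largest entry of $h$. Hence $\omega_j=\lambda_i$. In general,
$$E_j(h_l)=\frac{\langle x,v_j^A\rangle\,\langle a_l,v_j^A\rangle}{x_l},\tag{2}$$
and here this equals $\delta_{il}$. Thus $f$ equals $k$ at the $k$-th selected component and $0$ at all unselected ones. So $\ell_k(f)$ is the indicator of that component, and step 6 is exact.

The costs (1) sum geometrically to $O(\sqrt R+r)$. When $m$ is multiplied by four, $b$ doubles, and each new baby or giant step is a product of at most four old ones. Each value of $m$ therefore takes $O(1)$ rounds. Steps 5 and 6 take $O(\log 2r)$ rounds by doubling. ∎

## B Proof of Theorem 6.1

If $\gamma^2\sqrt R\le1$, then $Q\ge\sqrt R\log2$ and Theorem 5.3 suffices. Assume $\gamma>R^{-1/4}$. Run Algorithm 2 and then Algorithm 1, with
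$$p=\lceil CQ\rceil,\qquad J=\lceil C\log(2\kappa R)\rceil,\qquad m=r+\lceil200\gamma^{-4}\rceil,\qquad\tau=\frac1{400\kappa^2R},$$
and $K=\lceil(2\kappa R)^{C'}\log(1/\epsilon)\rceil$. Here $C$ is large and $C'$ is large in terms of $C$. The cost is $O(p+J)$ plus (1), which is the claimed bound.

**Initialization.** Fix $i\le r$. The handle produced by Algorithm 2 represents
$$h_j=e_j\lambda_j^2\chi_j,$$
where the $\chi_j$ are independent $\chi^2_p/p$ variables, independent of $e$. For a suitable $N=R^{O(1)}$, each of the following events has probability at least $0.98$.

1. All factor coordinates of $x,y,z$ have absolute value in $[1/(10^3R),\,10^3R]$.
2. The normalizer in step 1 lies between $\max u$ and $10^3\sqrt R\max u$.
3. $\max_j\chi_j\le100R$.
4. $\big|\log|h_j/h_l|\big|\ge1/N$ for all $j\ne l$.
5. At most $200\gamma^{-4}$ indices have $\chi_j\ge1+\gamma$.
6. $\chi_i\ge1-\gamma/4$.

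Events 1–3 follow from the bounded Gaussian density and Markov's inequality. Event 4 follows by a union bound, because $\log\chi_j$ has density $O(\sqrt p)$ and $p=O(\sqrt R)$. For events 5 and 6, use $\Pr(|\chi_j-1|\ge s)\le2e^{-ps^2/8}$ for $s\le1$. We have $\gamma^2p\ge C\log(1+\gamma^2\sqrt R)\ge C\log 2$, and the expected count in event 5 is at most $2R(\gamma^2\sqrt R)^{-2}=2\gamma^{-4}$.

Assume all six events. Initially $0<e_j\le1$ for all $j$, and $e_i\ge(2\kappa R)^{-O(1)}$. Each Newton step squares $1-e$, so at the end $0<e_j\le1$ and $e_i\ge1-\gamma/4$. Consequently
$$h_i\ge(1-\gamma/2)\lambda_r^2\ge2\tau\max h .$$
If $j>r$ and $h_j\ge h_i$, then $\chi_j\ge(1-\gamma/2)(1-\gamma)^{-2}\ge1+\gamma$. So $h_i$ is among the $m$ largest entries of $h$.

**Accuracy of the Ritz vectors.** Rescale and sort $h$ as $1=h_{(1)}>h_{(2)}>\cdots$, with $h_{(R+1)}=0$. Let
$$n=\min\big(m,\#\{j:h_j\ge\tau/2\}\big),\qquad\delta=\tau/(4N).$$
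By event 4, $h_{(j)}-h_{(j+1)}\ge\delta$ for $j\le n$.

For $j\le n$, evaluate the polynomial $t^K\prod_{l\le n,\,l\ne j}(t-h_{(l)})$ at $H^A$ and apply it to $x$. The result lies in $V^A$, and its other leading coordinates vanish. Each coordinate beyond the $n$-th is at most $10^6R^2\delta^{-m}(1-\delta)^K$ times the $j$-th in absolute value. Hence
$$\operatorname{dist}(a_{(j)},V^A)\le\xi:=10^6R^{5/2}\delta^{-m}e^{-\delta K}.$$
Since $m=O(R)$, increasing $C'$ makes $\xi\le\epsilon\,(r+1)^{-r}(2\kappa R)^{-C''}$ for any desired constant $C''$.

Let $\Pi$ project onto $V^A$. Then $\|(\Pi H^A\Pi-h_{(j)})\Pi a_{(j)}\|\le\xi$, so some Ritz value lies within $2\xi$ of $h_{(j)}$. These $n$ Ritz values are distinct. Together with interlacing, this gives
$$h_{(j)}-2\xi\le\theta_j\le h_{(j)}\qquad(j\le n),$$
and every other Ritz value is at distance at least $\delta/2$ from $h_{(j)}$. Expanding the residual in the Ritz basis, as in [8], yields $\|v_j^A\mp a_{(j)}\|=O(\xi/\delta)$. The same argument applies in modes $B$ and $C$.

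**Selection.** An index $j$ that survives the threshold has $j\le m$ and $h_{(j)}\ge\theta_j\ge\tau/2$, so $j\le n$. The index belonging to component $i$ survives, because $h_i\ge2\tau$. Each surviving score has error $O(\lambda_1\xi/\delta)<\gamma\lambda_r/2$. Only other top-$r$ components can therefore outscore component $i$, and it is selected.

**Extraction.** By (2) and event 1, $f$ is entrywise within $R^{O(1)}\xi/\delta$ of its integer labels. Each $\ell_k$ has Lipschitz constant at most $(r+1)^r$ on $[-1,r+1]$. Using event 1 again, the normalized outputs have error at most $(r+1)^rR^{O(1)}\xi/\delta\le\epsilon$.

Only event 6 depends on $i$. Adding $C\gamma^{-2}\log r$ to $p$ makes it hold for all $i\le r$ at once, and $p$ remains polynomial in $R$. ∎

## C Lower Bound Result

Padding with zeros reduces to the case $d=R$. We take $a_i=Oe_i$ for a Haar orthogonal matrix $O$, and we write $\mu_i=\lambda_i^{-2}$.

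### C.1 Reduction to Linear Measurements

**Lemma C.1 (Simulation).** *Let an algorithm make $q$ contractions and output $r$ vectors, and put $p=2q+r$. There is a randomized procedure, not depending on $\lambda$, which*

- *receives independent samples $s_i\sim\mathcal N(0,I_p/\mu_i)$ for $i\le R$,*
- *makes at most $(3q+r)^2$ adaptive linear measurements of $\mu$, and*
- *produces the algorithm's transcript and the profiles of its outputs, with the correct joint law.*

*Proof.* We expose $O$ gradually. At each time it is known on a subspace $Z$, with image $W$. Given the past, it is a uniformly random isometry from $Z^\perp$ to $W^\perp$.

The procedure keeps a list of generators $g$ of $Z$. It stores their profiles $\lambda g$, their images $Og$ and their Gram matrix. By Fact 1, each Gram entry is one linear measurement of $\mu$ with known coefficients.

Suppose the algorithm submits or outputs a vector $v$ with nonzero component $v_\perp\in W^\perp$. Then $O^\top v_\perp/\|v_\perp\|$ is uniform on the unit sphere of $Z^\perp$. We realize it as $g_\perp/\|g_\perp\|$, where $g$ is a fresh Gaussian vector and $g_\perp$ is its component in $Z^\perp$. The profile of $g$ is an unused column of the array $(s_i)_i$. Add $g$ to the list and measure its Gram entries. These determine
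$$Og=O\Pi_Zg+\|g_\perp\|\,v_\perp/\|v_\perp\|.$$
Now $O^\top v$ is a known combination of generators, so the profile of $v$ is known.

The answer to a contraction is $Ou$, where the profile $\lambda u$ is the product of two known profiles. Add $u$ to the list and measure its Gram entries. Return $O\Pi_Zu+\|u_\perp\|\zeta$, with $\zeta$ uniform on the unit sphere of $W^\perp$.

Both operations sample from the correct conditional law and preserve the invariant. At most $2q+r$ Gaussian vectors and $3q+r$ generators are used. ∎

### C.2 Detecting One Outlier

Let $\nu$ be the probability density proportional to $(1-t^2)_+^4$.

**Lemma C.2 (Outlier Detection).** *For every $\alpha\in(0,1)$ there is $\beta>0$ such that the following holds. Let $X\sim\nu^{\otimes n}$, and obtain $X'$ by replacing a uniformly random coordinate with $-3$. For any test making $m\le\beta n$ exact adaptive linear measurements, the acceptance probabilities on $X$ and $X'$ differ by at most $\alpha$.*

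*Proof.* We show that a typical coordinate can be moved to $-3$ without changing any measurement, and with almost no loss in the density of the other coordinates.

Fix the coins of the test. We may assume its measurements are linearly independent. A transcript $\tau\in\mathbb R^m$ determines an affine space $\mathcal F_\tau$ of consistent vectors, whose direction space $N_\tau$ has codimension $m$. Let $P_0$ be the law of $\tau$ under $X$, and $P_i$ its law when $X_i$ is set to $-3$. Unmarked probabilities and expectations refer to $X$. Put $\rho_i(x)=\prod_{j\ne i}\nu(x_j)$.

Applying Fubini's theorem one measurement at a time gives two facts.

- **(F1)** Given $\tau$, the density of $X$ on $\mathcal F_\tau$ is proportional to $\nu(x_i)\rho_i(x)$.
- **(F2)** Fix $X_i=t$, and restrict to transcripts with $N_\tau\not\subset e_i^\perp$. There the joint law of $(\tau,X)$ is $J_i(\tau)\,d\tau$ times $\rho_i\,d\mathrm{vol}$ on $\mathcal F_\tau\cap\{x_i=t\}$. The Jacobian $J_i$ depends on the measurement vectors, but not on $t$.

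On $(-1,1)$, let $U=-\log\nu$, $D(t)=(1-|t|)^{-2}$ and $\psi=\nu''/\nu$. Then $0\le U''\le8D$ and $|\psi|\le CD$. Also $\mathbb E D(X_1)^2<\infty$ and $\mathbb E\psi(X_1)=0$.

*Choosing a direction.* Let $d_j=\mathbb E[D(X_j)\mid\tau]\ge1$, and give $\mathbb R^n$ the inner product $\sum_jd_jw_jw'_j$. Let $\ell_i$ be the squared distance from the unit vector $e_i/\sqrt{d_i}$ to $N_\tau$. Then $\sum_i\ell_i=m$. If $\ell_i<1$, projecting this vector onto $N_\tau$ and rescaling gives $w=w(i,\tau)\in N_\tau$ with
$$w_i=1,\qquad\sum_{j\ne i}d_jw_j^2=\frac{d_i\ell_i}{1-\ell_i}.$$
For $\delta\in(0,1)$, let $G_i$ be the event $d_i\ell_i\le\delta/2$. It depends only on $\tau$, and on it the last sum is at most $\delta$. By Markov and Cauchy–Schwarz,
$$\pi:=\frac1n\sum_i\Pr(G_i^c)\le\sqrt{\frac2\delta}\cdot\frac1n\,\mathbb E\sum_i\sqrt{d_i\ell_i}\le C\sqrt{\frac m{\delta n}}.$$

*Moving along it.* On $G_i$, define
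$$Y_i=\sum_{j\ne i}w_j^2D(X_j),\qquad Z_i=\sum_{j\ne i}w_jU'(X_j),\qquad X^*=X-(3+X_i)w.$$
Then $X^*\in\mathcal F_\tau$ and $X_i^*=-3$. If $Y_i\le1/64$, every other coordinate moves by at most half its distance to $\{\pm1\}$. In that case Taylor's theorem gives
$$\rho_i(X^*)\ge\rho_i(X)\exp(-4|Z_i|-256Y_i).\tag{3}$$

By construction, $\mathbb E[Y_i;G_i]\le\delta$. To bound $Z_i$, integrate by parts twice along $w$. This is valid because $\nu$ is $C^2$ with compact support, and it gives
$$\int_{\mathcal F_\tau}\nu(x_i)\,\partial_w^2\rho_i=\int_{\mathcal F_\tau}\nu''(x_i)\,\rho_i .$$
We have $\partial_w^2\rho_i=\big(Z_i^2-\sum_{j\ne i}w_j^2U''(x_j)\big)\rho_i$. So by (F1), on $G_i$,
$$\mathbb E[Z_i^2\mid\tau]\le8\delta+\mathbb E[\psi(X_i)\mid\tau].$$
Moreover $\mathbb E[\psi(X_i);G_i]=-\mathbb E[\psi(X_i);G_i^c]\le C\sqrt{\Pr(G_i^c)}$. Therefore
$$\frac1n\sum_i\mathbb E[Z_i^2;G_i]\le8\delta+C\sqrt\pi .$$

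Let $B_i$ be the event that $G_i$ holds and $\rho_i(X^*)\ge(1-\alpha/2)\rho_i(X)$. Choose $\delta$ small in terms of $\alpha$, and then $\beta$ small in terms of both. By (3) and Markov's inequality, $\frac1n\sum_i\Pr(B_i^c)\le\alpha/2$.

*Comparing transcripts.* For fixed $\tau$ and $X_i=t$, the map $X\mapsto X^*$ is a translation of $\mathcal F_\tau\cap\{x_i=t\}$ onto $\mathcal F_\tau\cap\{x_i=-3\}$. Apply (F2) to both sections and average over $t\sim\nu$. For every set $S$ of transcripts,
$$P_i(S)\ge(1-\alpha/2)\Pr(\tau\in S,\ B_i)\ge P_0(S)-\alpha/2-\Pr(B_i^c).$$
Average over $i$, and apply the result to the accepting set and to its complement. ∎

### C.3 Proof of Theorem 6.2

**The term $r$.** We claim that
$$r\le29q+288.\tag{4}$$
This is clear if $3q>R/2$. Otherwise, let $W$ be the span of all contraction arguments and answers. Since $\sum_i\|\Pi_Wa_i\|^2\le3q$, at most $19q$ components have $\|\Pi_Wa_i\|\ge0.4$.

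Condition on the history and on the exposed part of $O$. Then $\Pi_{W^\perp}a_i$ is uniform on a sphere of radius at most one, in dimension at least $R/2$. Its inner product with an output vector has fourth moment at most $12/R^2$. So the expected number of pairs of a top component and an output for which this inner product reaches $1/2$ in absolute value is at most $192$. Hence $2r/3\le19q+192$, which gives (4).

**Two priors.** We next show that $q+r\ge cQ$. Since $Q\le\sqrt R$, we may assume $r\le R/2$. Set $\mu_j=1$ for $j<r$. For $j\in\mathcal I=\{r,\dots,R\}$, set
$$\mu_j=1+3\gamma(3+X_j).$$
Under the *null* prior, the $X_j$ are independent with density $\nu$. Then $1+6\gamma\le\mu_j\le1+12\gamma$, so $1/3\le\lambda_j\le1-\gamma$. Under the *planted* prior, a uniformly random $j^*\in\mathcal I$ instead has $X_{j^*}=-3$, so $\lambda_{j^*}=1$.

Simulate the algorithm by Lemma C.1, stopping it after $q$ contractions on every input. For each output, measure $\mu_j$ at the index where its profile is largest in absolute value. Accept if this finds some $j\in\mathcal I$ with $\mu_j=1$.

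If $|\langle v,a_{j^*}\rangle|\ge0.9$, the largest profile entry of $v$ is at $j^*$. The test therefore accepts with probability at least $2/3$ under the planted prior, and never under the null prior. An algorithm for the operator norm problem likewise gives a test with advantage at least $1/3$, on taking $r=1$. Either test sees the samples $s_j$, with $p\le2(q+r)$, and makes at most $m=10(q+r)^2$ measurements.

**Removing the samples.** Let $\Gamma$ be $\mathcal N(0,I_p)$ conditioned on $\|s\|^2\le p+10\sqrt{2p}$. By Chebyshev's inequality, this event has probability at least $0.99$. On it, for $\mu=1+t$ with $0\le t\le12\gamma$, the density of $\mathcal N(0,I_p/\mu)$ relative to $\mathcal N(0,I_p)$ is
$$(1+t)^{p/2}e^{-t\|s\|^2/2}\ge e^{-pt^2/4-5t\sqrt{2p}}\ge e^{-72\gamma^2p-50}.$$
Put $\varrho=\frac12e^{-72\gamma^2p-50}$. The null law of $(X_j,s_j)$ is then a mixture that gives weight $\varrho$ to the product $\nu\otimes\Gamma$. Call $j$ a *decoy* if it is drawn from this part of the mixture.

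In the planted model, draw $s_{j^*}$ from $\Gamma$ as well. This changes the model by at most $0.01$ in total variation. Let $\mathcal D$ consist of the decoys, together with $j^*$ if it is present. Put $M=\varrho|\mathcal I|$.

The planted law of $\mathcal D$ has density $|\mathcal D|/M$ relative to its null law. The two laws are therefore within $1/(2\sqrt M)$ in total variation. Under the null law, $\Pr(|\mathcal D|<M/2)\le4/M$.

Given $\mathcal D$, the index $j^*$ is uniform in $\mathcal D$. All the samples, and the $X_j$ outside $\mathcal D$, have the same conditional law in both models and are independent of $(X_j)_{j\in\mathcal D}$. Reveal them, and $\mathcal D$, to the test. What remains is the problem of Lemma C.2 with $n=|\mathcal D|$.

Take $\alpha=0.1$ in that lemma. If $M\ge\max(100,2m/\beta)$, the advantage is at most $0.01+0.05+0.04+0.1<1/3$, a contradiction. Hence $M\le Cm$. Since $|\mathcal I|\ge R/2$, this gives
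$$(q+r)\,e^{72\gamma^2(q+r)}\ge c\sqrt R,\qquad 0<c\le1.$$
With $t=\gamma^2(q+r)$, we obtain $e^{73t}-1\ge te^{72t}\ge c\gamma^2\sqrt R$. By concavity of the logarithm, $q+r\ge cQ/73$.

Together with (4), this gives $r+Q\le C(q+1)$. For the operator norm problem we have $q+1\ge cQ/73$ directly. Since $Q\ge\log(1+\sqrt R)$, both claims follow once $R_0$ is large. ∎

## D Robustness under Noise

Write $s\lesssim t$ if $s\le L^ct$ for an absolute exponent $c$ that does not depend on $C_0$ or $C_1$. We choose $C_2$ first, then $C_1$, and finally $C_0$. In particular we may assume $de^{-L}\le\eta$, $\kappa\le L$ and $n\le L$.

**Fact 2.** *Let $f$ be a polynomial of degree at most four in Gaussian variables, with $L^2$ norm $\|f\|_2$. With probability $1-e^{-cL}$, the largest absolute value among $L$ independent evaluations lies in $[\|f\|_2/2,\ L^2\|f\|_2]$.*

This follows from hypercontractivity, $\|f\|_s\le(s-1)^2\|f\|_2$ for $s\ge2$ [11, Theorem 5.10]. Use Paley–Zygmund with $s=4$ for the lower bound, and Markov with $s=L/e$ for the upper bound. We apply Fact 2 conditionally on the hash matrices, $O(RL)$ times in all. We assume from now on that all these applications succeed.

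### D.1 Perturbation Bounds

Extend each factor matrix to an orthonormal basis. Condition on all coordinates of all hash vectors in these bases having absolute value at most $L$. This fails with probability at most $6nLd\,e^{-L^2/2}$. It preserves the independence and symmetry of the coordinates.

Symbols without hats denote the same constructions applied to $\mathcal T$. In all three modes, $H_t$ is diagonal in the chosen basis, with entries
$$u_{t,j}=\lambda_j^3x_{t,j}y_{t,j}z_{t,j}/(2L)^3 .$$
These entries vanish beyond the rank. Put $k_j=\prod_tF(\sigma_tu_{t,j})$. Then $W^B_\sigma$ and $W^C_\sigma$ have diagonal entries $k_j$, and $W^A_\sigma$ has entries $k_j^2$.

Each scaled noiseless slice has norm at most $1/2$, and its perturbation has norm at most $\eta/2$. So $\|\widehat H_t\|\le1$ and $\|\widehat H_t-H_t\|\le2\eta$.

For symmetric matrices of norm at most one, the Chebyshev polynomials satisfy $\|T_k(\widehat H)-T_k(H)\|\le k^2\|\widehat H-H\|$. To see this, put $\Delta=\widehat H-H$. The three-term recurrence gives
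$$T_k(\widehat H)-T_k(H)=U_{k-1}(\widehat H)\Delta+2\sum_{j=1}^{k-1}U_{k-1-j}(\widehat H)\,\Delta\, T_j(H),$$
where the polynomials of the second kind satisfy $|U_j|\le j+1$ on $[-1,1]$. The Chebyshev coefficients of $F^M$ are at most $2$ in absolute value. Thus, for some $\eta_1\lesssim\eta$,
$$\|F^M(\pm\widehat H_t)-F^M(\pm H_t)\|\le\eta_1,\qquad\|\widehat W_\sigma-W_\sigma\|\le n\eta_1 .\tag{5}$$

By Weyl's inequality, at most $R$ eigenvalues of $\widehat H_t$ lie outside $[-\theta,\theta]$. Hence
$$\|F^M(\pm\widehat H_t)\|_F^2\le R+de^{-2L}\le2R,\tag{6}$$
and the same bound holds for $H_t$.

### D.2 Isolation of a Component

**Lemma D.1 (Isolation).** *Fix $i\le r$ and let $\sigma_t=\operatorname{sign}u_{t,i}$. With probability at least $1/2$, we have $\|\widehat W^A_\sigma-a_ia_i^\top\|_F\lesssim\eta$, together with the same bound in modes $B$ and $C$.*

*Proof.* First consider the noiseless operator. Except with probability $3n/L^2$, all of $|x_{t,i}|,|y_{t,i}|,|z_{t,i}|$ are at least $L^{-2}$. Then $|u_{t,i}|\ge L^{-12}/8\ge2\theta$ for every $t$. Except with probability $R2^{-n}\le0.01$, no other component has the sign pattern $\sigma$. So with probability at least $0.9$, in all modes,
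$$\|W_\sigma^A-a_ia_i^\top\|_F\le(2n+\sqrt d)e^{-L}\lesssim\eta .$$

Next we strengthen (5) to a Frobenius bound. Fix a mode, say $A$. Put $G_t=F^A(\sigma_tH_t)$ and $\widehat G_t=F^A(\sigma_t\widehat H_t)$. These pairs are independent over $t$, and
$$\widehat W_\sigma-W_\sigma=\sum_t\widehat G_1\cdots\widehat G_{t-1}(\widehat G_t-G_t)G_{t+1}\cdots G_n .$$
Let $\Pi=I-a_ia_i^\top$. In one summand, insert $\Pi$ at both ends and between all factors. This changes the summand by $n+1$ rank-one matrices, each of norm at most $\eta_1$.

For $j\ne i$, we have $\sigma_tu_{t,j}\le0$ with probability at least $1/2$. So $\|\mathbb E(\Pi G_t\Pi)^2\|\le\frac12+e^{-L}$. By (5), both this norm and $\|\mathbb E(\Pi\widehat G_t\Pi)^2\|$ are at most $\frac12(1+\frac1n)$.

If $G$ is symmetric and independent of $S$, then both $\mathbb E\|GS\|_F^2$ and $\mathbb E\|SG\|_F^2$ are at most $\|\mathbb EG^2\|\,\mathbb E\|S\|_F^2$. Choose one factor other than the difference, bound it by (6), and remove the other factors from the two ends. The compressed summand has expected squared Frobenius norm at most
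$$2R\,\eta_1^2\Big(\frac{1+1/n}2\Big)^{n-2}\le 8eR\,2^{-n}\eta_1^2\le\eta_1^2 .$$
Therefore $\mathbb E\|\widehat W_\sigma-W_\sigma\|_F\le n(n+2)\eta_1$. Markov's inequality in the three modes completes the proof. ∎

### D.3 Accepted Cells

**Lemma D.2 (Cell Test).** *A cell satisfying the conclusion of Lemma D.1 is accepted. Every accepted cell is the sign pattern of a component $i$ such that its score and its extracted vectors are within $\lesssim\eta$ of $\lambda_i^2$ and of $(\pm a_i,\pm b_i,\pm c_i)$.*

*Proof.* Let $s_1\ge s_2\ge\cdots$ be the singular values of $\widehat W$. Put $S_2=\sum_{j<l}s_j^2s_l^2$ and $t=\sum_{j\ge2}s_j^2$. By Cauchy–Binet, the two statistics in step 1 have $L^2$ norms $\|\widehat W\|_F$ and $2\sqrt{S_2}$. Also
$$\tfrac12\|\widehat W\|_F^2\,t\le S_2\le\|\widehat W\|_F^2\,t .$$
For an isolated cell, $\|\widehat W\|_F\in[1/2,2]$ and $t\lesssim\eta^2$. By Fact 2 it is accepted, provided $C_2$ is large enough.

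Conversely, acceptance gives $\|\widehat W\|_F\ge1/(4L^2)$ and $t\lesssim\eta^2$ in each mode. By (5) and Weyl's inequality, one entry satisfies $k_i\ge1/(6L^2)$, and all other entries are $\lesssim\eta$. Since $k_i>e^{-L}$, we have $\sigma_tu_{t,i}>\theta$ for every hash. So $i$ is a true component and $\sigma$ is its sign pattern.

By (5), the three matrices
$$E^A=\widehat W^A-k_i^2a_ia_i^\top,\qquad E^B=\widehat W^B-k_ib_ib_i^\top,\qquad E^C=\widehat W^C-k_ic_ic_i^\top$$
have operator norm $\lesssim\eta$. Each is within Frobenius distance $\sqrt t$ of a matrix of rank at most two. Hence each has Frobenius norm $\lesssim\eta$. The claim about the extracted vectors follows from Fact 2, applied to $\|E^Mg\|^2$ and to the $i$-th coordinate of $g$.

For the score, put $v=\widehat{\mathcal T}(I,y,z)$. For any unit vector $w$,
$$\mathbb E\langle w,v\rangle^2=\|\widehat{\mathcal T}(w,I,I)\|_F^2\le(1+\sqrt d\,\|\Phi\|_{\rm op})^2\le4 .$$
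So for an independent copy $v'$, we have $\|v^\top E^Av'\|_2\le4\|E^A\|_F$. Furthermore $\langle a_i,v\rangle=\lambda_iy_iz_i+\Phi(a_i,y,z)$, and the last term has $L^2$ norm at most $\eta$. By independence of the probes,
$$\|\alpha-\lambda_i^2k_i^2\,y_iz_iy_i'z_i'\|_2\lesssim\eta,\qquad\|\beta-k_i^2\,y_iz_iy_i'z_i'\|_2\lesssim\eta .$$
The unknown factor $k_i^2$ is the same in both expressions because mode $A$ uses $F^2$.

By Fact 2, $|\alpha-\lambda_i^2\beta|\lesssim\eta$ at every probe. Since $\|\beta\|_2=\|\widehat W^B\|_F\|\widehat W^C\|_F$, the largest $|\beta|$ is at least $1/(32L^4)$. Dividing proves the claim. ∎

### D.4 Proof of Theorem 7.2

**Cost.** Split a cell operator after its first $n/2$ factors, as $\widehat W_\sigma=W'W''$. Then
$$g^\top\widehat W_\sigma g'=\langle W'^\top g,\ W''g'\rangle .$$
Each half has $2^{n/2}\le20\sqrt R$ possible sign patterns, and applying one half takes $L^{O(1)}$ contractions. There are $O(L)$ probes. So steps 1 and 2 cost $L^{O(1)}\sqrt R$ for all cells together, and step 3 costs $L^{O(1)}r$.

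**Selection.** By Lemma D.1, except with probability $r2^{-L}$, every $i\le r$ is accepted in some repetition. Let $\zeta\lesssim\eta$ bound the score errors. By Lemma D.2, distinct accepted cells in one repetition represent distinct components, and step 4 merges exactly the duplicates.

Fix $k\le r$. If one of the first $k$ components is accepted but dropped in step 3, that repetition keeps $r$ distinct components with scores at least $\lambda_k^2-\zeta$. Otherwise all of the first $k$ components enter the pool. In both cases the $k$-th output has score at least $\lambda_k^2-\zeta$. For $C_1$ large we have $2\zeta<\gamma/\kappa^2$, and so
$$\lambda_{i_k}^2\ge\lambda_k^2-2\zeta>(1-\gamma)^2\lambda_k^2 .$$

**Refinement.** Write $i=i_k$, so that $\lambda_i\ge1/(2\kappa)$. Suppose unit vectors $y,z$ make angles of sine at most $\delta$ with $b_i,c_i$. The $a_i$-coordinate of $\widehat{\mathcal T}(I,y,z)$ has absolute value at least $\lambda_i(1-\delta^2)-\|\Phi\|_{\rm op}$. The orthogonal part has norm at most $\delta^2+\|\Phi\|_{\rm op}$. The new sine is therefore at most
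$$2(\delta^2+\|\Phi\|_{\rm op})/\lambda_i ,$$
and the same holds in the other modes.

For $C_1$ large, the initial sine is at most $\lambda_i/16$ and $\|\Phi\|_{\rm op}\le\lambda_i^2/64$. The error then decreases quadratically until it is at most $4\|\Phi\|_{\rm op}/\lambda_i$. This gives the stated accuracy after $O(\log\log(1/\epsilon))$ steps.

For $C_0$ large, the failure probabilities above sum to less than $1/d$. ∎
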